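\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Triangular integrals and diagonal moments]{Triangular integrals and diagonal moments over the orthogonal group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banica and Schlenker wrote the joint moments of three diagonal entries of a Haar distributed matrix $u\in O_n$ as an alternating double sum. We extend this and related results of theirs. (1) For $n\geq3$, the joint moments of all six entries of a $3\times3$ triangle are given by a single sum with terms of one sign. The absolute moments, with complex exponents of nonnegative real part, are given by a single Barnes integral or finite sum. (2) For $n\geq3$, the two-row flipping principle extends to any number of rows, provided that the extra rows are supported on the flipped column. (3) For $2\leq p\leq n$, the even moments of $p$ diagonal entries are positive sums over $\lfloor(p-1)^2/4\rfloor$ indices, and they satisfy the integrality conjecture made by Banica and Schlenker at $p=3$. (4) We find all the sets of entries of $SO_n$ whose joint law is that of a family of quadratic forms on a sphere.
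\end{abstract}

\maketitle

\section*{Introduction}

The joint law of the entries of a random orthogonal matrix is encoded by the integrals
$$I(a)=\int_{O_n}\prod_{i,j}u_{ij}^{a_{ij}}\,du,$$
where $a$ is a matrix of nonnegative integers. Any one of them can be evaluated by a general method: James's generating function \cite{ja1}, \cite{ja2}, Gorin's recursion \cite{gor}, or the Weingarten calculus \cite{csn}, \cite{cma}. A different problem is to describe $I(a)$ as a function of the exponents, by a formula short enough to display its sign and its symmetries.

For two rows, formulae of this kind can be found in \cite{gor} and in the paper of Banica, Collins and Schlenker \cite{bcs}. The latter also contains the ``flipping principle'': up to an explicit factor, $I(a)$ does not change when the two entries of a column are exchanged.

Banica and Schlenker \cite{bsc} went on to three rows. In terms of the matrix
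$$T=\begin{pmatrix}a&0&0\\ z&b&0\\ x&y&c\end{pmatrix},$$
their Proposition 7.1 gives $I(T)$ at $z=0$ as an alternating double sum, and their Theorem 7.2 deduces the joint moments of $u_{11},u_{22},u_{33}$. They conjectured an integrality property of these moments, and singled out the $3\times3$ case, possibly restricted to triangular matrices, as their main open problem. They also modelled two entries of a row by quadratic forms on a sphere, and asked which other sets of entries can be modelled in this way.

We approach these questions by expressing the relevant functions of $u$ through independent random variables. We prove the following.
\begin{enumerate}
\item For $n\geq3$ and arbitrary $T$, the integral $I(T)$ either vanishes for parity reasons, or is a single sum of products of factorials, all of the same sign. Up to an explicit factor, it is symmetric in $x,y,z$, and separately in $a,c$ (Theorem \ref{tri}). The formula extends to absolute moments with complex exponents of nonnegative real part (Theorem \ref{barnes}).

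\item For $n\geq3$, the flipping principle holds for matrices with any number of rows, if the rows other than the two concerned vanish outside the flipped column (Theorem \ref{flip}).

\item For $2\leq p\leq n$, the even joint moments of $u_{11},\ldots,u_{pp}$ are sums of explicit positive terms over $\lfloor(p-1)^2/4\rfloor$ indices (Theorem \ref{diagonal}). Thus a double sum is enough for four entries. James's formula, combined with the branching rule for zonal polynomials, needs $p(p-1)/2$ indices. We also prove Conjecture 7.3 of \cite{bsc}, together with its analogue for every $p$ (Theorem \ref{integral}).

\item For $n\geq4$, a set of entries of $SO_n$ can be modelled by quadratic forms on a sphere exactly when it lies in one row or column and has at most $\rho(n-1)+1$ elements, where $\rho$ is the Hurwitz--Radon function (Theorem \ref{model}). The cases $n=2,3$ being known, this solves Problem 9.2 of \cite{bsc}.
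\end{enumerate}

The method behind (1) is that of Hurwitz's Euler angles. Its closest earlier use is by Diaconis and Forrester \cite{dfo}, who obtained the moments of two entries in distinct rows and columns from a balanced ${}_3F_2$ series. Behind (3) lies the zonal case of the integrals of Hua \cite{hua}, Kadell \cite{kad}, and Alba, Fateev, Litvinov and Tarnopolsky \cite{aflt}. We derive the case that we need by an independence argument in the spirit of Neretin \cite{ner}.

Section 1 fixes the notation. Result (1) occupies Sections 2--3, result (2) Section 4, result (3) Sections 5--6, and result (4) Section 7. Section 8 lists what remains open.

\section{Hyperspherical laws}

We write $\N=\{0,1,2,\ldots\}$ and $(t)_k=t(t+1)\cdots(t+k-1)$. Double factorials follow the shifted convention of \cite{bsc}: $0!!=1!!=1$ and $(m+2)!!=(m+1)\,m!!$. Thus $m!!$ equals $2^{m/2}\Gamma(\frac{m+1}2)$ times a constant which depends only on the parity of $m$.

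The integral $I(a)$ is unchanged by transposition and by permutations of rows or columns. Changing the sign of a row or column of $u$ shows that it vanishes unless $a$ is \emph{admissible}, meaning that all its row and column sums are even.

\begin{definition}
A random variable $\xi$ is of type $d$ if it has the law of one coordinate of a uniform unit vector of $\R^d$. We then write $\bar\xi=\sqrt{1-\xi^2}$.
\end{definition}

A variable of type $1$ is a random sign. The next statement is standard, and comes from spherical coordinates and Euler's beta integral.

\begin{proposition}\label{beta}
Let $\xi$ be of type $d\geq2$.
\begin{enumerate}
\item If $t$ is an independent uniform unit vector of $\R^{d-1}$, then $(\xi,\bar\xi t)$ is a uniform unit vector of $\R^d$.
\item For $\re r>-\frac12$ and $\re s>-\frac{d-1}2$ we have
$$\E\big(|\xi|^{2r}\bar\xi^{2s}\big)=\frac{\Gamma(\frac d2)\Gamma(r+\frac12)}{\sqrt\pi\,\Gamma(r+s+\frac d2)}\cdot\frac{\Gamma(s+\frac{d-1}2)}{\Gamma(\frac{d-1}2)}.$$
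\item In particular, for even $r,s\in\N$,
$$\E\big(\xi^r\bar\xi^s\big)=\frac{(d-1)!!\,r!!}{(r+s+d-1)!!}\cdot\frac{(s+d-2)!!}{(d-2)!!}.$$
\end{enumerate}
At $s=0$, with the second fractions deleted, (2) and (3) also hold for $d=1$.
\end{proposition}

We will also use one step of the Euler angle decomposition, in a two-sided form.

\begin{lemma}\label{euler}
Let $n\geq2$. Take independent $\xi,P,Q$, with $\xi$ of type $n$ and with $P,Q$ Haar distributed in $O_{n-1}$. Then the following matrix is Haar distributed in $O_n$:
$$\begin{pmatrix}1&0\\0&P\end{pmatrix}R(\xi)\begin{pmatrix}1&0\\0&Q\end{pmatrix},\qquad\text{where}\quad R(\xi)=\begin{pmatrix}\xi&\bar\xi\\ \bar\xi&-\xi\end{pmatrix}\oplus1_{n-2}.$$
In particular, the first row and first column of a Haar matrix have the joint law of $(\xi,\bar\xi t)$ and $(\xi,\bar\xi t')$, where $t,t'$ are uniform unit vectors and $\xi,t,t'$ are independent.
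\end{lemma}

\begin{proof}
View $O_{n-1}$ as the stabilizer of the first basis vector. Given $u\in O_n$, we can find $P_0\in O_{n-1}$ such that $P_0R(u_{11})$ has the same first column as $u$. Then $u=P_0R(u_{11})Q_0$ with $Q_0\in O_{n-1}$. If $u$ is Haar distributed and independent of $P,Q$, then $PuQ$ is Haar distributed. Conditionally on $u$, the matrices $PP_0$ and $Q_0Q$ are independent and Haar distributed, which proves the claim.
\end{proof}

\section{The triangular case}

The reason why the triangular case is tractable is that, in suitable independent variables, five of the six entries are monomials and the sixth is a binomial.

\begin{proposition}\label{six}
Let $n\geq3$. Take six independent variables: $\xi$ of type $n$, then $\eta,\zeta$ of type $n-1$, and $\alpha,\beta,\gamma$ of type $n-2$. The following two arrays have the same law:
$$\begin{pmatrix}u_{11}&&\\ u_{21}&u_{22}&\\ u_{31}&u_{32}&u_{33}\end{pmatrix},\qquad
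\begin{pmatrix}\bar\xi\bar\zeta\alpha&&\\ \bar\xi\zeta&\bar\eta\bar\zeta\beta-\xi\eta\zeta&\\ \xi&\bar\xi\eta&\bar\xi\bar\eta\gamma\end{pmatrix}.$$
\end{proposition}

\begin{proof}
Let $v$ be the Haar matrix constructed in Lemma \ref{euler}. Its entries satisfy
$$v_{11}=\xi,\qquad v_{1,j+1}=\bar\xi Q_{1j},\qquad v_{i+1,1}=\bar\xi P_{i1},\qquad v_{22}=-\xi P_{11}Q_{11}+\sum_{j\geq2}P_{1j}Q_{j1}.$$
Now apply the last assertion of the lemma to $P$ and $Q$. The first row and column of $P$ are $(\zeta,\bar\zeta p)$ and $(\zeta,\bar\zeta p')$, and those of $Q$ are $(\eta,\bar\eta q)$ and $(\eta,\bar\eta q')$. Here $p,p',q,q'$ are uniform unit vectors of $\R^{n-2}$, and $\xi,\eta,\zeta,p,p',q,q'$ are independent.

The variables $\alpha=p'_1$, $\beta=\langle p,q'\rangle$ and $\gamma=q_1$ are therefore of type $n-2$, and independent of each other and of $\xi,\eta,\zeta$. We obtain the array in the statement by exchanging rows $1$ and $3$ of $v$.
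\end{proof}

The matrix $T$ of the introduction is admissible exactly when $a,c$ are even and $b,x,y,z$ have the same parity. Our first main result is as follows.

\begin{theorem}\label{tri}
For $n\geq3$ and $T$ admissible we have
$$I\begin{pmatrix}a&0&0\\ z&b&0\\ x&y&c\end{pmatrix}
=(-1)^b\,\frac{(n-1)!!\,(n-2)!!\,(n-3)!!\;a!!\,c!!\,(a+c+y+z+n-2)!!}{(a+n-3)!!\,(c+n-3)!!\,(a+b+z+n-2)!!\,(b+c+y+n-2)!!}\;\Psi,$$
where, with $r$ running over the integers $0\leq r\leq b$ of the same parity as $b$,
$$\Psi=\sum_r\binom br\frac{(b-r)!!\,(x+r)!!\,(y+r)!!\,(z+r)!!\,(a+b-r+n-3)!!\,(b+c-r+n-3)!!}{(b-r+n-3)!!\,(a+c+x+y+z+r+n-1)!!}.$$
In particular $(-1)^bI(T)>0$, and $\Psi$ is symmetric in $x,y,z$, and also in $a,c$.
\end{theorem}

\begin{proof}
We use Proposition \ref{six} and expand the $b$-th power of the central entry. By independence,
$$I(T)=\sum_{r=0}^b(-1)^r\binom br\,\E\big(\xi^{x+r}\bar\xi^{a+c+y+z}\big)\,\E\big(\eta^{y+r}\bar\eta^{b+c-r}\big)\,\E\big(\zeta^{z+r}\bar\zeta^{a+b-r}\big)\,\E\big(\alpha^a\beta^{b-r}\gamma^c\big).$$
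The terms with $b-r$ odd vanish. In the other terms all the exponents are even, and Proposition \ref{beta} (3) gives
\begin{align*}
\E\big(\xi^{x+r}\bar\xi^{a+c+y+z}\big)&=\frac{(n-1)!!}{(n-2)!!}\cdot\frac{(x+r)!!\,(a+c+y+z+n-2)!!}{(a+c+x+y+z+r+n-1)!!},\\
\E\big(\eta^{y+r}\bar\eta^{b+c-r}\big)&=\frac{(n-2)!!}{(n-3)!!}\cdot\frac{(y+r)!!\,(b+c-r+n-3)!!}{(b+c+y+n-2)!!},\\
\E\big(\zeta^{z+r}\bar\zeta^{a+b-r}\big)&=\frac{(n-2)!!}{(n-3)!!}\cdot\frac{(z+r)!!\,(a+b-r+n-3)!!}{(a+b+z+n-2)!!},\\
\E\big(\alpha^a\beta^{b-r}\gamma^c\big)&=\frac{((n-3)!!)^3\;a!!\,(b-r)!!\,c!!}{(a+n-3)!!\,(b-r+n-3)!!\,(c+n-3)!!}.
\end{align*}
Multiplying these four quantities gives the formula, from which the last assertions can be read.
\end{proof}

The case $z=0$ replaces the alternating double sum in \cite[Proposition 7.1]{bsc} by a single positive sum, and the case $x=y=z=0$ does the same for \cite[Theorem 7.2]{bsc}. For instance, for $T=\diag(2,2,2)$ we find
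$$I(T)=\frac1{(n-2)(n-1)(n+1)}\left(\frac n{n+2}+\frac{n-2}{n(n+2)(n+4)}\right)=\frac{n^2+3n-2}{(n-2)(n-1)n(n+2)(n+4)},$$
in agreement with \cite[(29)]{gor}. For $b$ even, taking ratios of consecutive terms shows that $\Psi$ is its first term multiplied by the terminating balanced series
$${}_5F_4\left(\begin{matrix}-\frac b2,\ 2-\frac{b+n}2,\ \frac{x+1}2,\ \frac{y+1}2,\ \frac{z+1}2\\[3pt] \frac12,\ 2-\frac{a+b+n}2,\ 2-\frac{b+c+n}2,\ \frac{a+c+x+y+z+n}2\end{matrix}\ ;\,1\right).$$

It is asked in \cite[Section 1]{bsc} whether admissible matrices always have a nonzero integral. Theorem \ref{tri} shows that the triangular $3\times3$ ones do. For general matrices and fixed $n$ this fails. Indeed, at $n=3$ the variables $t_j=u_{1j}u_{2j}$ are exchangeable and have sum $0$, so
$$I\begin{pmatrix}1&1&2\\1&1&2\end{pmatrix}=\frac13\,\E\big(t_1t_2t_3(t_1+t_2+t_3)\big)=0.$$

\section{Complex exponents}

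Proposition \ref{six} also gives access to integrals which are not polynomial. In this section it is convenient to double the exponents, so we consider
$$M=\int_{O_n}|u_{11}|^{2a}|u_{22}|^{2b}|u_{33}|^{2c}|u_{31}|^{2x}|u_{32}|^{2y}|u_{21}|^{2z}\,du.$$
We put $g=\frac{n-2}2$ and $h=\frac{n-1}2$, and we define
\begin{align*}
K&=\frac{\Gamma(g)\Gamma(h)\Gamma(g+1)}{\pi^{5/2}}\cdot\frac{\Gamma(a+\frac12)\Gamma(b+\frac12)\Gamma(c+\frac12)\,\Gamma(a+c+y+z+h)}{\Gamma(a+g)\Gamma(c+g)\,\Gamma(a+b+z+h)\Gamma(b+c+y+h)},\\
\Theta(s)&=\frac{\Gamma(s+x+\frac12)\Gamma(s+y+\frac12)\Gamma(s+z+\frac12)\,\Gamma(a+b+g-s)\Gamma(b+c+g-s)}{\Gamma(s+\frac12)\,\Gamma(s+a+c+x+y+z+g+1)\,\Gamma(b+g-s)}.
\end{align*}
The binomial theorem will be replaced by the Riesz composition formula in dimension one \cite[Chapter I, \S1]{lan}. For $\re p,\re q>0$ and $\re(p+q)<\frac12$, it reads
\begin{equation}\label{riesz}
\int_\R|t|^{2p-1}|1+t|^{2q-1}\,dt=\sqrt\pi\,\frac{\Gamma(p)\Gamma(q)\Gamma(\frac12-p-q)}{\Gamma(\frac12-p)\Gamma(\frac12-q)\Gamma(p+q)}.
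\end{equation}

\begin{theorem}\label{barnes}
Let $n\geq3$, and let $a,b,c,x,y,z\in\mathbb C$ have nonnegative real parts. Then
$$M=K\sum_{s=0}^b\binom bs\Theta(s)\quad\text{if }b\in\N,\qquad
M=\frac K{2\pi i}\int_{-i\infty}^{i\infty}\frac{\Gamma(-s)\Gamma(s-b)}{\Gamma(-b)}\,\Theta(s)\,ds\quad\text{if }b\notin\N.$$
The contour is vertical outside a bounded set. It has on its left the poles of the numerator factors of the form $\Gamma(\,\cdot+s)$, and on its right those of the form $\Gamma(\,\cdot-s)$.
\end{theorem}

\begin{proof}
With the variables of Proposition \ref{six}, set
$$\tau=\frac{|\xi\eta\zeta|}{\bar\eta\bar\zeta},\qquad W=|\xi|^{2x}\bar\xi^{2(a+c+y+z)}\,|\eta|^{2y}\bar\eta^{2(b+c)}\,|\zeta|^{2z}\bar\zeta^{2(a+b)}\,|\alpha|^{2a}|\gamma|^{2c}.$$
The function $f(t)=\E|\beta+t|^{2b}$ is even, so $M=\E(Wf(\tau))$. Let $\Phi(s)=\E(W\tau^{2s})$. Proposition \ref{beta} (2), applied five times, shows that in its strip of convergence
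\begin{align*}
\Phi(s)={}&\frac{\Gamma(h)\Gamma(g+1)}{\pi^{5/2}}\cdot\frac{\Gamma(a+\frac12)\Gamma(c+\frac12)}{\Gamma(a+g)\Gamma(c+g)}\cdot\frac{\Gamma(s+x+\frac12)\Gamma(a+c+y+z+h)}{\Gamma(s+a+c+x+y+z+g+1)}\\
&\times\frac{\Gamma(s+y+\frac12)\Gamma(b+c+g-s)}{\Gamma(b+c+y+h)}\cdot\frac{\Gamma(s+z+\frac12)\Gamma(a+b+g-s)}{\Gamma(a+b+z+h)}.
\end{align*}
Equivalently,
$$L(s)\Phi(s)=K\Theta(s),\qquad\text{where}\quad L(s)=\frac{\Gamma(g)\Gamma(b+\frac12)}{\Gamma(s+\frac12)\Gamma(b+g-s)}.$$

If $b\in\N$, the duplication formula gives $\binom{2b}{2s}\E\beta^{2b-2s}=\binom bsL(s)$. Hence $f(t)=\sum_s\binom bsL(s)t^{2s}$, and the first formula follows.

For the second formula we begin with real parameters $a,c,x,y,z>0$ and $-\frac12<b<0$. Fix $\sigma\in(b,0)$. Since $\sigma>-\frac12$ and $b-\sigma>-\frac12\geq-g$, the line $\re s=\sigma$ lies in the strip of convergence of $\Phi$, and it separates the poles as required. On this line, scaling and (\ref{riesz}) give the absolutely convergent integral
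$$2\int_0^\infty f(t)t^{-2s-1}\,dt=\E|\beta|^{2b-2s}\int_\R|t|^{-2s-1}|1+t|^{2b}\,dt=\frac{\Gamma(-s)\Gamma(s-b)}{\Gamma(-b)}\,L(s).$$
By Stirling's formula, $\Phi$ decays exponentially on the line. Mellin inversion therefore shows that the measure $A\mapsto\E(W1_{\tau\in A})$ on $(0,\infty)$ has the density
$$\frac1{\pi i}\int_{\re s=\sigma}\Phi(s)\,t^{-2s-1}\,ds.$$
Integrating $f$ against this density and using Fubini's theorem, we obtain the second formula for these parameters.

Consider now the connected domain where $a,c,x,y,z$ have positive real parts, $\re b>-\frac12$ and $b\notin\N$. The function $M$ is holomorphic there, because $|u_{22}|^{2b}$ is integrable and the other factors are bounded.

On the other side, the difference between a right pole and a left pole is an element of $\N$ plus one of
$$-b,\qquad x+\tfrac12,\qquad a+g,\qquad a+b+g+x+\tfrac12,$$
possibly with $a$ replaced by $c$, and $x$ by $y$ or $z$. Such a number is never $0$. Thus a separating contour exists, and can be kept fixed when the parameters vary slightly. The integrand decays exponentially, locally uniformly in the parameters, so the right side is holomorphic too, and the identity holds on the whole domain. These remarks about the poles remain valid when some of $a,c,x,y,z$ have real part $0$, and this case follows by continuity.
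\end{proof}

For example, taking $a=b=c=\frac12$ and $x=y=z=0$ gives $\int|u_{11}u_{22}u_{33}|\,du$ as a one-dimensional integral.

\section{The flipping principle}

It was observed in \cite[Section 6]{bsc} that arbitrary flips are not allowed for three rows. However, the symmetry $x\leftrightarrow z$ in Theorem \ref{tri} is a flip. We show here that it is part of a general principle. The analytic input is a classical symmetry, equivalent to a Thomae relation for ${}_3F_2(1)$; compare Dixon \cite{dix}.

\begin{lemma}\label{dixon}
For $\alpha,\beta,\delta>0$ and $\mu,\nu\geq0$, the following quantity is symmetric in $\alpha,\beta$:
$$\frac1{\Gamma(\beta+\delta+\mu)\Gamma(\alpha+\delta+\nu)}\iint_{s,t>0,\ s+t<1}s^{\alpha-1}t^{\beta-1}(1-s-t)^{\delta-1}(1-s)^\mu(1-t)^\nu\,ds\,dt.$$
\end{lemma}

\begin{proof}
The substitution $\sigma=s/(1-t)$, $\tau=t/(1-s)$ maps the triangle bijectively onto the unit square. With $\Delta=1-\sigma\tau$ we have
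$$1-s=\frac{1-\sigma}\Delta,\quad1-t=\frac{1-\tau}\Delta,\quad1-s-t=\frac{(1-\sigma)(1-\tau)}\Delta,\quad ds\,dt=\frac{(1-\sigma)(1-\tau)}{\Delta^3}\,d\sigma\,d\tau.$$
With $S=\alpha+\beta+\delta$, the double integral becomes
$$\int_0^1\!\!\int_0^1\sigma^{\alpha-1}(1-\sigma)^{\beta+\delta+\mu-1}\,\tau^{\beta-1}(1-\tau)^{\alpha+\delta+\nu-1}\,(1-\sigma\tau)^{-S-\mu-\nu}\,d\sigma\,d\tau.$$
The last factor is a power series with positive coefficients, which we may integrate term by term. The quantity in the statement is thus the symmetric expression
$$\sum_{k\geq0}\frac{(S+\mu+\nu)_k}{k!}\cdot\frac{\Gamma(\alpha+k)\Gamma(\beta+k)}{\Gamma(S+\mu+k)\Gamma(S+\nu+k)}.$$
This proves the lemma.
\end{proof}

\begin{theorem}\label{flip}
Let $n\geq3$. Let $v,w\in\N^{n-1}$ be row vectors and $c\in\N^{n-2}$ a column vector, with sums of entries $V,W,C$. The following quantity is symmetric in $x,y\in\N$:
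$$(x+V+C+n-2)!!\;(y+W+C+n-2)!!\;I\begin{pmatrix}x&v\\ y&w\\ c&0\end{pmatrix}.$$
\end{theorem}

\begin{proof}
The matrix is admissible exactly when the entries of $c$ are even and $x,y,V,W$ have the same parity. This condition is symmetric in $x,y$, so we may assume that it holds.

Write the first two rows of $u$ as $(u_{11},f_1)$ and $(u_{21},f_2)$. Then
$$\|f_1\|^2=1-u_{11}^2,\qquad\|f_2\|^2=1-u_{21}^2,\qquad\langle f_1,f_2\rangle=-u_{11}u_{21}.$$
Right multiplication by $O_{n-1}$ fixes the first column and rotates $f_1,f_2$ together. Averaging the monomial $\prod_jf_{1j}^{v_j}f_{2j}^{w_j}$ over this action gives an invariant polynomial of bidegree $(V,W)$. By the first fundamental theorem for the orthogonal group, it is a polynomial in the scalar products, so it has the form
$$\sum_rk_r\,\|f_1\|^{V-r}\|f_2\|^{W-r}\langle f_1,f_2\rangle^r.$$
Here $0\leq r\leq\min(V,W)$ has the parity of $V$, and $k_r$ depends only on $v,w,n$.

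What remains is an integral over the first column. The pair $(s,t)=(u_{11}^2,u_{21}^2)$ has a density proportional to $(st)^{-1/2}(1-s-t)^{(n-4)/2}$. Given this pair, the mean of the monomial with exponents $c$ is a constant times $(1-s-t)^{C/2}$. Hence $I$ is a linear combination, with coefficients independent of $x,y$, of the double integrals in Lemma \ref{dixon} with
$$\alpha=\frac{x+r+1}2,\quad\beta=\frac{y+r+1}2,\quad\delta=\frac{C+n-2}2,\quad\mu=\frac{V-r}2,\quad\nu=\frac{W-r}2.$$
Put $G(m)=\Gamma(\frac{m+C+n-1}2)$. The two gamma factors in the lemma are $G(y+V)$ and $G(x+W)$, which do not depend on $r$. So $I$ is $G(y+V)G(x+W)$ times a symmetric function of $x,y$, and therefore $G(x+V)G(y+W)I$ is symmetric. Passing to double factorials only multiplies this by a symmetric factor.
\end{proof}

Taking $c=0$ and flipping the columns one at a time, we recover for $n\geq3$ the flipping principle of \cite[Theorem 5.3]{bcs} and \cite[Theorem 3.3]{bsc}, with a geometric proof.

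\section{Moments of $p$ coordinates}

We turn to diagonal matrices of arbitrary size. For a partition $\lambda$ with conjugate $\lambda'$, set
$$(t)_\lambda=\prod_i\Big(t-\frac{i-1}2\Big)_{\lambda_i},\qquad H(\lambda)=\prod_{(i,j)\in\lambda}\Big(\lambda_i-j+1+\frac{\lambda'_j-i}2\Big).$$

\begin{definition}
For $a\in\N^k$, let $GT(a)$ be the set of sequences $\Lambda=(\lambda^1,\ldots,\lambda^k)$, with $\lambda^s\in\N^s$, such that $\lambda^{s+1}_i\geq\lambda^s_i\geq\lambda^{s+1}_{i+1}$ and $|\lambda^s|=a_1+\cdots+a_s$. The shape of $\Lambda$ is $\lambda=\lambda^k$, and its weight is the positive number
$$w(\Lambda)=\frac1{H(\lambda)}\prod_{s=1}^{k-1}\psi(\lambda^{s+1},\lambda^s).$$
Here, for $\kappa\in\N^{s+1}$ and $\nu\in\N^s$, and with $m_j=\nu_j-\kappa_{j+1}$,
$$\psi(\kappa,\nu)=\prod_{1\leq i\leq j\leq s}\frac{(\nu_i-\nu_j+\frac{j-i+1}2)_{m_j}\,(\kappa_i-\nu_j+\frac{j-i+2}2)_{m_j}}{(\nu_i-\nu_j+\frac{j-i+2}2)_{m_j}\,(\kappa_i-\nu_j+\frac{j-i+1}2)_{m_j}}.$$
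\end{definition}

These are the Gelfand--Tsetlin patterns with prescribed row sums. Such a pattern is determined by $\binom k2$ of its entries.

Let $Z_\lambda$ be the zonal polynomials of a symmetric $k\times k$ matrix, indexed by partitions with at most $k$ parts, and normalized by $\sum_\lambda Z_\lambda(G)=e^{{\rm Tr}\,G}$. We need four known facts.
\begin{enumerate}
\item[(Z1)] James's formula \cite{ja2}, \cite[Theorem 7.4.1]{mui}. For $Y\in M_{k\times m}(\R)$ with $k\leq m$,
$$\int_{O_m}\exp\Big(\sum_{i\leq k}(Yv)_{ii}\Big)dv=\sum_\lambda\frac{Z_\lambda(YY^t/4)}{(m/2)_\lambda}.$$
\item[(Z2)] For symmetric $X,G$ we have, by \cite[Theorem 7.2.5]{mui},
$$\int_{O_k}Z_\lambda(XvGv^tX)\,dv=Z_\lambda(X^2)\,\frac{Z_\lambda(G)}{Z_\lambda(1_k)}.$$
\item[(Z3)] Let $\Delta_\lambda(G)=\prod_i(\det G_i)^{\lambda_i-\lambda_{i+1}}$, where $G_i$ is the upper left $i\times i$ corner of $G$ and $\lambda_{k+1}=0$. Then $Z_\lambda(G)/Z_\lambda(1_k)=\int_{O_k}\Delta_\lambda(vGv^t)\,dv$. See \cite[Chapter XI]{fko}.
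\item[(Z4)] The coefficient of $x_1^{a_1}\cdots x_k^{a_k}$ in $Z_\lambda(\diag(x_1,\ldots,x_k))$ is the sum of the weights of the patterns in $GT(a)$ of shape $\lambda$. Indeed, $H(\lambda)Z_\lambda$ is the monic Jack polynomial with parameter $\theta=\frac12$, and this is the iterated branching rule \cite{sta}, \cite[(2.3)]{ool}.
\end{enumerate}

The plan is to cut the diagonal into two parts, which interact only through a rectangular block of $u$. This block is handled by the following joint version of Wilks's classical factorization of a determinant into beta variables.

\begin{lemma}\label{minors}
Let $k+l\leq n$. For $i\leq k$ and $j\leq l$, let $N_{ij}$ be the upper left $i\times j$ corner of a Haar matrix $u\in O_n$, and let $D_{ij}=\det(1-N_{ij}N_{ij}^t)$. Then
$$D_{ij}=\prod_{r\leq i}\prod_{s\leq j}\bar\xi_{rs}^{\,2},$$
where the variables $\xi_{rs}$ are independent, and $\xi_{rs}$ is of type $n-r-s+2$.
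\end{lemma}

\begin{proof}
Let $f_1,f_2,\ldots$ be the rows of $u$, let $e_1,e_2,\ldots$ be the standard basis, and put $D_{0j}=1$. By the Schur complement formula, $D_{ij}$ is the Gram determinant of $f_1,\ldots,f_i,e_1,\ldots,e_j$.

We argue by induction on $i$. All the types in the statement are at least $2$, so $D_{i-1,l}>0$ almost surely. The Gram--Schmidt process then turns $f_1,\ldots,f_{i-1},e_1,\ldots,e_l$ into an orthonormal family $f_1,\ldots,f_{i-1},e'_1,\ldots,e'_l$. The ratio $D_{ij}/D_{i-1,j}$ is the squared distance from $f_i$ to the span of $f_1,\ldots,f_{i-1},e_1,\ldots,e_j$, so
$$\frac{D_{ij}}{D_{i-1,j}}=1-\sum_{s\leq j}\langle f_i,e'_s\rangle^2.$$
Given $f_1,\ldots,f_{i-1}$, the vector $f_i$ is a uniform unit vector in their orthogonal complement, which has dimension $n-i+1$ and contains the $e'_s$. By iterating Proposition \ref{beta} (1), the right side equals $\bar\xi_{i1}^{\,2}\cdots\bar\xi_{ij}^{\,2}$, where the $\xi_{is}$ are conditionally independent, of types $n-i-s+2$. Their conditional law does not depend on the earlier rows, which completes the induction.
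\end{proof}

The next identity is essentially the zonal case of the integrals in \cite{hua}, \cite{kad}, \cite{aflt}, written as a generating series. We make no claim of novelty for it.

\begin{proposition}\label{series}
Let $p=k+l\leq n$ with $k,l\geq1$, and let $X=\diag(t_1,\ldots,t_k)$ and $Y=\diag(t_{k+1},\ldots,t_p)$ be real. Then
$$\int_{O_n}\exp\Big(\sum_{i=1}^pt_iu_{ii}\Big)du=\sum_{\lambda,\mu}\Omega_{\lambda\mu}\,Z_\lambda(X^2/4)\,Z_\mu(Y^2/4),$$
where $\lambda,\mu$ have at most $k,l$ parts respectively, and
$$\Omega_{\lambda\mu}=\frac1{(\frac{n-l}2)_\lambda\,(\frac{n-k}2)_\mu}\prod_{i=1}^k\prod_{j=1}^l\frac{(\frac{n-i-j+1}2)_{\lambda_i+\mu_j}}{(\frac{n-i-j+2}2)_{\lambda_i+\mu_j}}.$$
\end{proposition}

\begin{proof}
Let $R=\{1,\ldots,k\}$ and $S=\{k+1,\ldots,p\}$. Denote by $N,P,Q$ the blocks of $u$ indexed by $R\times S$, $R\times S^c$ and $R^c\times S$. The entries $u_{ii}$ with $i\in R$ belong to $P$, and those with $i\in S$ belong to $Q$. Orthogonality gives
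$$PP^t=G:=1-NN^t,\qquad Q^tQ=G':=1-N^tN.$$
Multiply $u$ on the right by $v\in O_{n-l}$ acting on the columns in $S^c$, and on the left by $v'\in O_{n-k}$ acting on the rows in $R^c$. This preserves the Haar measure, and sends $(N,P,Q)$ to $(N,Pv,v'Q)$. Averaging over $v,v'$ with (Z1), we see that our integral is
$$\sum_{\lambda,\mu}\frac{\E\big(Z_\lambda(XGX/4)\,Z_\mu(YG'Y/4)\big)}{(\frac{n-l}2)_\lambda\,(\frac{n-k}2)_\mu}.$$
The sum and the expectation can be exchanged because all the terms are nonnegative.

The law of $N$ is invariant under $O_k$ on the left and $O_l$ on the right. So we can conjugate $G$ and $G'$ by independent Haar matrices without changing their joint law. By (Z2) and (Z3), the expectation above equals
$$Z_\lambda(X^2/4)\,Z_\mu(Y^2/4)\;\E\big(\Delta_\lambda(G)\Delta_\mu(G')\big).$$
Finally, $N$ has the law of the corner $N_{kl}$ in Lemma \ref{minors}. The leading principal minors of $G$ and $G'$ then correspond to $D_{il}$ and $D_{kj}$. Therefore
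$$\E\big(\Delta_\lambda(G)\Delta_\mu(G')\big)=\prod_{i=1}^k\prod_{j=1}^l\E\,\bar\xi_{ij}^{\,2(\lambda_i+\mu_j)},$$
and Proposition \ref{beta} (2) gives the stated product.
\end{proof}

We can now state our second main result. Recall that a diagonal moment vanishes as soon as one exponent is odd.

\begin{theorem}\label{diagonal}
Let $p=k+l\leq n$ with $k,l\geq1$, and let $a\in\N^k$, $b\in\N^l$. Then
$$I\big(\diag(2a,2b)\big)=\prod_{i=1}^k\frac{(2a_i)!}{4^{a_i}}\prod_{j=1}^l\frac{(2b_j)!}{4^{b_j}}\sum_{\Lambda\in GT(a)}\ \sum_{\Lambda'\in GT(b)}w(\Lambda)\,w(\Lambda')\,\Omega_{\lambda\mu},$$
where $\lambda,\mu$ are the shapes of $\Lambda,\Lambda'$. All the terms are positive. For $k=\lfloor p/2\rfloor$, the number of summation indices is $\lfloor(p-1)^2/4\rfloor$.
\end{theorem}

\begin{proof}
We compare the coefficients of $\prod_it_i^{2a_i}\prod_jt_{k+j}^{2b_j}$ in Proposition \ref{series}, using (Z4) on the right. Since $n\geq k+l$, every Pochhammer symbol has a positive argument. The number of indices is $\binom k2+\binom l2$. For our choice of $k$ this is $k(k-1)$ if $p=2k$, and $k^2$ if $p=2k+1$.
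\end{proof}

At $k=l=1$ there is no summation, and we recover \cite[Theorem C]{bcs}. With $h=\frac{n-1}2$,
\begin{equation}\label{two}
\int_{O_n}u_{11}^{2a}u_{22}^{2b}\,du=\frac{(2a)!\,(2b)!}{4^{a+b}\,a!\,b!}\cdot\frac{(h)_{a+b}}{(h)_a(h)_b(h+\frac12)_{a+b}}.
\end{equation}
At $k=2$ the patterns are indexed by $0\leq r\leq\min(a_1,a_2)$, the shape being $(a_1+a_2-r,r)$. With $m=a_1+a_2-2r$, the weight is
$$w=\frac{(\frac12)_{a_1-r}\,(\frac12)_{a_2-r}}{r!\,(a_1-r)!\,(a_2-r)!\,(\frac12)_m\,(m+\frac32)_r}.$$
So the moments of four diagonal entries are double sums. For instance,
$$\int_{O_4}u_{11}^2u_{22}^2u_{33}^2u_{44}^2\,du=\frac1{16}\left(\frac7{1800}+\frac1{54}+\frac1{54}+\frac{16}{135}\right)=\frac{287}{28800}.$$

\section{The integrality conjecture}

The conjecture in \cite{bsc} concerns the normalized integrals $J(a)$, defined by
$$I(a)=\frac{(n-1)!!\,\prod a_{ij}!!}{(\Sigma a_{ij}+n-1)!!}\,J(a).$$
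We bound their denominators with (Z1), and get integrality from the Weingarten formula \cite{csn}. For $n$ large enough, that formula reads
$$\int_{O_n}u_{i_1j_1}\cdots u_{i_{2m}j_{2m}}\,du=\sum_{\pi,\sigma}W(\pi,\sigma).$$
Here $\pi$ and $\sigma$ run over the pairings of $\{1,\ldots,2m\}$ which join only equal indices of $i$ and of $j$ respectively. The matrix $W$ is the inverse of the matrix $(n^{|\pi\vee\sigma|})$, indexed by all pairings, where $|\pi\vee\sigma|$ is the number of blocks of the join.

\begin{theorem}\label{integral}
Let $a\in\N^p$ and $A_i=a_i+\cdots+a_p$. There is a polynomial $P$ with integer coefficients such that, for all $n\geq p$,
$$J\big(\diag(2a_1,\ldots,2a_p)\big)\prod_{i=2}^p\frac{(2A_i+n-i)!!}{(n-i)!!}=P(n).$$
\end{theorem}

\begin{proof}
The left side equals $D(n)\,I(\diag(2a))/\prod_i(2a_i)!!$, where
$$D(n)=\prod_{i=1}^p\prod_{j=0}^{A_i-1}(n-i+1+2j).$$
By (Z1) and (Z4), $I(\diag(2a))$ is a linear combination, with coefficients independent of $n$, of the quantities $1/(n/2)_\lambda$, where $\lambda$ is the shape of a pattern in $GT(a)$. The interlacing conditions give
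$$\lambda_1+\cdots+\lambda_{i-1}\geq|\lambda^{i-1}|=a_1+\cdots+a_{i-1}.$$
Since $|\lambda|=A_1$, we get $\lambda_i\leq A_i$. So each $(n/2)_\lambda$ divides $D(n)$ in $\mathbb Q[n]$, and the left side is given by one polynomial $P(n)$ for all $n\geq p$.

Next, apply the Weingarten formula with $m=A_1$. Both $\pi$ and $\sigma$ run over the pairings which respect a fixed division of the $2m$ points into blocks of sizes $2a_1,\ldots,2a_p$. There are $\prod_i(2a_i)!!$ such pairings. The group $S_{2a_1}\times\cdots\times S_{2a_p}$ permutes them transitively and preserves $W$. Hence, for any one of them $\sigma_0$ and for large $n$,
$$P(n)=D(n)\sum_\pi W(\pi,\sigma_0).$$
We have $|\pi\vee\sigma|\leq m$, with equality exactly when $\pi=\sigma$. Thus $W=n^{-m}(1+B)^{-1}$, where the entries of $B$ lie in $n^{-1}\mathbb Z[n^{-1}]$. By the geometric series, the entries of $W$ lie in $\mathbb Z[[n^{-1}]]$. So the Laurent expansion of $P$ at infinity has integer coefficients, and this expansion is $P$ itself.
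\end{proof}

At $p=3$ the theorem says that, for even $a,b,c$ and $n\geq3$,
$$\frac{(c+n-3)!!}{(n-3)!!}\cdot\frac{(b+c+n-2)!!}{(n-2)!!}\cdot J\big(\diag(a,b,c)\big)\in\mathbb Z.$$
If one of $a,b,c$ is odd then $J=0$. This proves \cite[Conjecture 7.3]{bsc}.

\section{Quadratic models}

In this section $u$ is Haar distributed in $SO_{d+1}$, with $d\geq1$.

\begin{definition}
Let $K\subset\{1,\ldots,d+1\}^2$ be nonempty. A quadratic model for $K$ is a family of real symmetric $m\times m$ matrices $(A_{ij})_{(i,j)\in K}$ such that, for a uniform unit vector $x\in\R^m$, the families $(\langle A_{ij}x,x\rangle)_{(i,j)\in K}$ and $(u_{ij})_{(i,j)\in K}$ have the same law. The model is standard if $m=2d$ and each $A_{ij}$ is an involution of trace $0$.
\end{definition}

The symmetric involutions of trace $0$ are the matrices $U^t\diag(1_d,-1_d)U$ with $U\in O_{2d}$. So Problem 9.2 of \cite{bsc} asks which sets $K$ have a standard model. It is proved there that all sets do when $d=1,2$ (Propositions 9.4 and 9.5, the latter being the Euler--Rodrigues formula), and that two entries of a row do for every $d$ (Theorem 9.6).

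Computing $\int_{\R^m}e^{-\langle(1-zA)y,y\rangle}dy$ in polar coordinates gives the well-known identity
\begin{equation}\label{det}
\E\big(1-z\langle Ax,x\rangle\big)^{-m/2}=\det(1-zA)^{-1/2},
\end{equation}
valid for symmetric $A$ and small $z$. Its Taylor coefficients determine the moments of $\langle Ax,x\rangle$, and hence its law. We first use it to show that nothing is gained by allowing other spheres or other quadratic forms.

\begin{lemma}\label{rigid}
The variable $\langle Ax,x\rangle$ is of type $d+1$ if and only if $m=2d$ and $A$ is an involution of trace $0$. In particular, every quadratic model is standard.
\end{lemma}

\begin{proof}
A variable of type $d+1$ is symmetric, with even moments $(\frac12)_k/(\frac{d+1}2)_k$. So by (\ref{det}), the first condition is equivalent to
$$\det(1-zA)^{-1/2}=F(z),\qquad\text{where}\quad F(z)={}_2F_1\Big(\frac m4,\frac m4+\frac12;\frac{d+1}2;z^2\Big).$$
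If $m=2d$ then $F(z)=(1-z^2)^{-d/2}$, which proves one implication.

Conversely, suppose that the identity holds. By the hypergeometric equation, $F$ continues analytically along every path avoiding $0,1,-1$, and the relation $F(z)^2\det(1-zA)=1$ persists along such a path. So the polynomial $\det(1-zA)$ has no roots other than $\pm1$. As it is even and nonconstant, it equals $(1-z^2)^r$ with $0<2r\leq m$. Comparing the ratios of consecutive coefficients in $(1-z^2)^{-r/2}=F(z)$ gives
$$\Big(k+\frac r2\Big)\Big(k+\frac{d+1}2\Big)=\Big(k+\frac m4\Big)\Big(k+\frac m4+\frac12\Big)\qquad(k\in\N).$$
Since $\frac r2\leq\frac m4$, this forces $r=\frac m2=d$. Hence $A$ has the eigenvalues $1$ and $-1$, each with multiplicity $d$, and no others.
\end{proof}

Write $d=2^{4i+j}d'$ with $d'$ odd and $0\leq j\leq3$, and put $\rho(d)=8i+2^j$. The Hurwitz--Radon theorem \cite{hur}, \cite{rad} states that $\rho(d)$ is the largest $r$ for which there are $B_1,\ldots,B_r\in M_d(\R)$ with $\sum t_sB_s\in O_d$ for every unit vector $t\in\R^r$.

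\begin{proposition}\label{row}
A set of $q$ positions in one row, or in one column, has a quadratic model if and only if $q\leq\rho(d)+1$.
\end{proposition}

\begin{proof}
A row or column of $u$ is a uniform unit vector. So a linear combination of our $q$ entries, whose coefficients form a unit vector $t$, is of type $d+1$. By the Cram\'er--Wold theorem and Lemma \ref{rigid}, the matrices $A_1,\ldots,A_q$ form a model exactly when $m=2d$ and every such $\sum t_sA_s$ is an involution of trace $0$. This means that the $A_s$ are pairwise anticommuting involutions of trace $0$.

In a suitable orthonormal basis we have $A_q=\diag(1_d,-1_d)$. A symmetric matrix $A_s$ anticommutes with it exactly when
$$A_s=\begin{pmatrix}0&B_s\\ B_s^t&0\end{pmatrix}.$$
The remaining conditions say that $\sum_{s<q}t_sB_s\in O_d$ for every unit vector $t\in\R^{q-1}$. This can be achieved if and only if $q-1\leq\rho(d)$.
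\end{proof}

The families found here are the symmetric Clifford systems, familiar from the theory of isoparametric hypersurfaces \cite{fkm}. We now show that for $d\geq3$ there are no other models.

\begin{proposition}\label{pair}
For $d\geq3$, two positions in distinct rows and distinct columns have no quadratic model.
\end{proposition}

\begin{proof}
Changing the sign of a third row shows that the two entries have the same joint law on $SO_{d+1}$ as on $O_{d+1}$. We may therefore take them to be $u_{11},u_{22}$ on $O_{d+1}$, and use (\ref{two}) with $h=d/2$. Suppose that $A,B$ is a model. By Lemma \ref{rigid} we have $m=2d$. Using (\ref{det}) and $(d)_{2k}=4^k(h)_k(h+\frac12)_k$, we get
$$\det\big(1-z(A+B)\big)^{-1/2}=\E\big(1-z(u_{11}+u_{22})\big)^{-d}=\sum_{k\geq0}z^{2k}\sum_{a+b=k}\frac{(h)_k^2}{a!\,b!\,(h)_a(h)_b}.$$
The inner sum is $\sum_{a+b=k}\binom{h+k-1}a\binom{h+k-1}b$, which equals $\binom{2k+d-2}k$ by Vandermonde's identity. With $y=\sqrt{1-4z^2}$, we have the classical generating series
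$$\sum_{k\geq0}\binom{2k+d-2}kz^{2k}=\frac1y\Big(\frac2{1+y}\Big)^{d-2}.$$
It follows that, for small $z$,
$$\det\big(1-z(A+B)\big)=y^2\Big(\frac{1+y}2\Big)^{2d-4}.$$
The left side is thus an even polynomial in $z$, that is, a polynomial in $y^2$. For $d\geq3$ the right side is a polynomial in $y$ with a nonzero coefficient of $y^3$. This is a contradiction.
\end{proof}

\begin{theorem}\label{model}
For a nonempty set $K\subset\{1,\ldots,d+1\}^2$, the following are equivalent:
\begin{enumerate}
\item $K$ has a standard model.
\item $K$ has a quadratic model on a sphere of some dimension.
\item Either $d\leq2$, or $K$ lies in one row or one column and $|K|\leq\rho(d)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (1) and (2) are equivalent by Lemma \ref{rigid}. For $d\leq2$ they hold by \cite[Propositions 9.4 and 9.5]{bsc}. Let $d\geq3$. A set which lies neither in one row nor in one column contains two positions in distinct rows and columns, so it has no model by Proposition \ref{pair}. The other sets are covered by Proposition \ref{row}.
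\end{proof}

In particular, the two-entry model of \cite{bsc} is the best possible when $d\geq3$ is odd, and three entries can be modelled whenever $d$ is even. A whole row has a model exactly when $\rho(d)=d$, that is, for $d=1,2,4,8$, the dimensions of the Hopf fibrations.

\section{Concluding remarks}

The triangular case of the $3\times3$ problem of \cite{bsc} is settled by Theorems \ref{tri} and \ref{barnes}. We have no comparable formula for a full $3\times3$ matrix. The three missing entries are longer sums in the Euler angles, so the argument of Section 2 leads to a multiple sum.

For diagonal matrices, we do not know whether the number of indices in Theorem \ref{diagonal} can be lowered further. It would also be useful to have a version of that theorem for complex exponents. Theorem \ref{barnes} provides one for $p\leq3$, and the natural candidate in general is a Barnes integral of dimension $\lfloor(p-1)^2/4\rfloor$.

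\end{document}
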